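# RANDOM SUMMATION ORDER IN COT: A PHASE TRANSITION FOR CONSTANT-PRECISION TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constant-precision transformers with a short chain of thought (CoT) recognize only languages in $\mathsf{AC}^0$, and they need almost linearly many steps for PARITY. These bounds were recently shown to survive token sampling. They still assume that every floating-point sum is evaluated in one fixed order. We ask what a transformer can compute reliably when that order is *random*, and we answer exactly for Aldous's $\beta$-splitting family of random trees. When the summands are shuffled, there is a phase transition: one forward pass captures $\mathsf{AC}^0$ for $\beta\le-1$ and $\mathsf{TC}^0$ for $\beta>-1$. In particular, the known lower bounds hold under a uniformly random summation order, whereas repeatedly adding two random partial sums allows PARITY to be solved in one step. When only the bracketing is random, one forward pass captures $\mathsf{NC}^1$ for every $\beta$. These characterizations are unconditional and extend to polynomially bounded CoT.

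## 1 INTRODUCTION

Large language models solve harder problems when they write intermediate tokens before answering (Wei et al., 2022), and circuit complexity explains part of this effect. Li et al. (2024) proved that a forward pass of a constant-depth, constant-precision transformer can be simulated in $\mathsf{AC}^0$. Anonymous (2026) extended this theory to transformers that sample their tokens. In their classes $\mathsf{BPCoT}[T(n),d(n)]$, logarithmically many steps stay within $\mathsf{AC}^0$, and PARITY requires $n/\mathrm{polylog}(n)$ steps.

Token selection is not the only reason why two runs of a model differ. Rounded addition is not associative, and the order of a long sum can vary with atomic operations, batch size and the parallel layout (He & Thinking Machines Lab, 2025; Rhyner et al., 2026). The two theoretical works above fix the order to be left to right. This leaves a question: *if the summation order is random as well, do their bounds survive?*

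A random order looks like noise, since the transformer cannot choose it and has to be correct for most outcomes. Nevertheless, we show that it can strictly increase expressive power. With polynomial embedding dimension, one forward pass recognizes exactly the following classes.

| How each sum is evaluated | Class |
|---|---|
| One accumulator receives the terms in random sequence | $\mathsf{AC}^0$ |
| The order is uniform among all summation orders | $\mathsf{AC}^0$ |
| Two random partial sums are added, repeatedly | $\mathsf{TC}^0$ |
| Two random *adjacent* partial sums are added, repeatedly | $\mathsf{NC}^1$ |
| The terms keep their sequence and the bracketing is uniform | $\mathsf{NC}^1$ |

The last four rows belong to two families indexed by a parameter $\beta$ that controls how balanced the summation tree is. Theorem 5.1 determines the class for every member of both families. Its main part is the transition from $\mathsf{AC}^0$ to $\mathsf{TC}^0$, including the critical point $\beta=-1$.

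**Related work** Li et al. (2024) leave tree-shaped summation for future work. S. Park et al. (2026) use non-associativity to prove representation theorems for floating-point transformers, and Y. Park et al. (2026) study networks with arbitrary reduction orders. Fixed evaluation trees also appear in Nowak et al. (2026) and in Appendix H.1 of arXiv:2612.47198. We know of no earlier complexity characterization for random orders.

Our constructions use amplification (Valiant, 1984), a three-state rule close to that of Angluin et al. (2008), and fault-tolerant formulas (von Neumann, 1956). The closest probabilistic work is that of Broutin & Mailler (2018), who show that random AND/OR formulas behave differently according to whether leaves remain at bounded distance from the root. Our threshold is different: at $\beta=-1$ no leaves remain there, yet the class is $\mathsf{AC}^0$.

## 2 NOTATION AND PRELIMINARIES

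### 2.1 Transformers

**Architecture** We use the nonuniform model of Li et al. (2024) and Anonymous (2026). Each tape position starts with a token embedding plus a position encoding. Each of a constant number of layers adds to this vector the output of causal softmax attention, and then that of a feed-forward map $W_2\,\mathrm{relu}(W_1h+b_1)+b_2$. A linear map and a softmax are applied to the last vector. The next token is drawn in proportion to the resulting numbers, or uniformly if they all vanish. The run ends at a decision token.

**Finite representation** Every operation is rounded to the nearest element of a fixed floating-point format $\mathbb F=\mathbb F_{e,s}$ from those works. Overflow saturates at $\pm B$, where $B=\max\mathbb F$. We take any such format in which $\frac12,1,2\in\mathbb F$, $\exp(-B)$ rounds to $0$, and $1/B$ does not round to $0$. Rounded addition $\oplus$ has the following properties.

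- **(F1)** It is commutative, nondecreasing in each argument, and commutes with negation. Also $x\oplus0=x$ and $x\oplus(-x)=0$.
- **(F2)** For $x\ge0$ we have $x\oplus x=\min(2x,B)$. Hence a constant number $D$ of doublings takes every positive number to $B$.
- **(F3)** For every $x$ we have $B\oplus(B\oplus x)=B$, and likewise for $-B$.

### 2.2 Random summation orders

A **summation order** on $N$ terms is an ordered binary tree $\tau$ whose leaves are labeled bijectively by $[N]$. Putting $x_i$ at leaf $i$ and $\oplus$ at the internal nodes gives a value $\tau(x)$. An **order law** specifies a distribution on orders for each $N$. We write $\mathrm{LR}$ for left-to-right summation, and $\mathrm{Acc}$ for left-to-right summation after a uniformly random permutation.

**Definition 2.1** ($\beta$-splitting; Aldous, 1996)**.** Let $\beta>-2$ and $w_i=\Gamma(i+\beta+1)/i!$, so that $w_i=\Theta(i^\beta)$. Cut a block of $N\ge2$ positions after position $i$ with probability
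$$q_N(i)=\frac{w_iw_{N-i}}{\sum_{j=1}^{N-1}w_jw_{N-j}},\qquad 1\le i<N,$$
and recurse independently on the two parts. The **bracketing law** $\mathrm{Br}_\beta$ labels the leaves from left to right. The **shuffled law** $\mathrm{Sh}_\beta$ labels them uniformly at random.

For $\beta=-3/2$, these are the uniform distributions on bracketings and on all orders. For $\beta=0$, they correspond to repeatedly adding a random adjacent pair and a random arbitrary pair of partial sums.

**Lemma 2.1** (Aldous, 1996)**.** *Let $\emptyset\neq K\subseteq[N]$. Take the subtree of an $\mathrm{Sh}_\beta$ tree spanned by the leaves in $K$, and contract its unary nodes. The result is an $\mathrm{Sh}_\beta$ tree on $K$.*

Thus zero terms do not affect the law of a shuffled sum. Appendix A recalls the proof.

### 2.3 Boolean circuits

All circuit classes are nonuniform, and their resources are measured in the input length $n$. Bounds are stated for large $n$, since finitely many lengths can be handled by tables. We use four standard facts.

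- **(C1)** For fixed $\varepsilon>0$, $\mathsf{AC}^0$ distinguishes strings with a fraction of ones at least $\frac12+\varepsilon$ from those with a fraction at most $\frac12-\varepsilon$ (Ajtai & Ben-Or, 1984).
- **(C2)** For fixed $a$, $\mathsf{AC}^0$ counts the ones among $\mathsf{poly}(n)$ bits up to a cap of $\log^an$ (Fagin et al., 1985).
- **(C3)** A logspace function applied to $\mathrm{polylog}(n)$ bits is in $\mathsf{AC}^0$ (Nepomnjaščiĭ's argument; see Allender et al., 2008).
- **(C4)** An expression of size $N$ over a fixed finite set of values has bounded fan-in circuits of depth $O(\log N)$ (the balancing argument of Spira, 1971).

## 3 COMPLEXITY CLASSES OF COT WITH RANDOM ORDERS

Throughout, $\mathcal C$ is one of $\mathsf{AC}^0,\mathsf{TC}^0,\mathsf{NC}^1$, and $T$ is polynomially bounded.

**Definition 3.1.** A transformer runs **under $\pi$** if every sum in its inner products, matrix products, softmax denominators and attention averages uses a fresh independent order drawn from $\pi$. The class $\mathsf{BPCoT}_\pi[T]$ contains the languages that such transformers recognize with polynomial embedding dimension, $O(T(n))$ steps, and success probability above $2/3$ on every input.

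So $\mathsf{BPCoT}_{\mathrm{LR}}[T]$ is the class $\mathsf{BPCoT}[T(n),\mathsf{poly}(n)]$ of Anonymous (2026).

**Definition 3.2.** The class $\mathsf{Step}_{\mathcal C}[T]$ contains the languages recognized with probability above $2/3$ by a procedure of the following form. It appends $O(T(n))$ fair bits to the input. It then appends $O(T(n))$ symbols of a fixed alphabet, each computed from the current tape by a $\mathcal C$ circuit. The last symbol is the decision.

Two properties of an order law connect these classes.

**Definition 3.3.** We say that **$\mathcal C$ samples $\pi$** if, for every constant $c$ and every $N\le\mathsf{poly}(n)$, there is a random $\mathcal C$ circuit $C$ such that, for all $x\in\mathbb F^N$, the laws of $C(x)$ and $\tau(x)$, $\tau\sim\pi$, are within total variation distance $n^{-c}$.

We say that **$\pi$ evaluates $\mathcal C$** if, for every $c$, every multi-output $\mathcal C$ circuit can be computed with error at most $n^{-c}$ by constantly many feed-forward layers of polynomial width running under $\pi$. Inputs and outputs are $0/1$ coordinates. The guarantee must persist when unused coordinates are added at either end of the embedding.

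**Lemma 3.1.** *Every order law evaluates $\mathsf{AC}^0$, with no error.*

**Proposition 3.1.** *If $\mathcal C$ samples $\pi$ and $\pi$ evaluates $\mathcal C$, then*
$$\mathsf{BPCoT}_\pi[1]=\mathsf{BPCoT}_\pi[\log n]=\mathcal C,\qquad \mathsf{BPCoT}_\pi[T]=\mathsf{Step}_{\mathcal C}[T]\ \text{ for all }T\ge\log n.\tag{1}$$

*Proof Sketch.* For one inclusion, replace each sum by its sampler and reduce the total randomness to $O(\log n)$ bits. For the other, one attention layer collects the tape at the last position, where feed-forward layers run the circuit. Appendix A proves both statements in full. □

## 4 BOUNDS FOR RANDOM ORDERS

### 4.1 Upper bounds on expressiveness

**Proposition 4.1.** *$\mathsf{NC}^1$ samples every order law, $\mathsf{TC}^0$ samples every $\mathrm{Sh}_\beta$, and $\mathsf{AC}^0$ samples $\mathrm{LR}$ and $\mathrm{Acc}$.*

*Proof.* For the first claim, draw $\tau$ and apply (C4).

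Under $\mathrm{Sh}_\beta$, the law of $\tau(x)$ depends only on the histogram of $x$, which is computable in $\mathsf{TC}^0$ and has polynomially many possible values. Draw $U$ uniformly from $(0,1)$, and hardwire the table that sends each histogram to the $U$-quantile of its law.

Finally, left-to-right rounded summation is in $\mathsf{AC}^0$ (Li et al., 2024, proof of Theorem 3.1), and a permutation only rewires the inputs. □

For unbalanced trees, exact counting is unnecessary.

**Theorem 4.1.** *If $-2<\beta\le-1$, then $\mathsf{AC}^0$ samples $\mathrm{Sh}_\beta$.*

*Proof Sketch.* By (F3), a subtree is irrelevant if $B$ is added to it twice in a row. We show that this, or its mirror image with $-B$, happens with constant probability at every large node, whatever the summands are. With overwhelming probability, the sum then has a certificate of polylogarithmic size. The location of this certificate depends on intermediate values, so we also show how to find it in constant depth. The complete proof is in Appendix B. □

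### 4.2 Lower bounds on expressiveness

**Theorem 4.2.** *If $\beta>-1$, then $\mathrm{Sh}_\beta$ evaluates $\mathsf{TC}^0$.*

*Proof Sketch.* On $\{-B,0,B\}$, adding two partial sums multiplies a small common bias by at least $9/8$. For $\beta>-1$, most cuts leave a constant fraction of the terms on each side. Polynomially many terms therefore amplify a bias of $1/m$ to a constant, which yields a majority gate on $m$ bits. The complete proof is in Appendix C. □

**Theorem 4.3.** *For every $\beta>-2$, $\mathrm{Br}_\beta$ evaluates $\mathsf{NC}^1$.*

*Proof Sketch.* Long runs of zeros attract the random cuts. By nesting such runs, we make the random bracketing follow a prescribed expression at most of its nodes. Redundancy corrects the remaining nodes. The complete proof is in Appendix D. □

## 5 RELATIONS BETWEEN THE CLASSES

Combining Sections 3 and 4 gives the classification.

**Theorem 5.1.** *The equalities (1) hold with*
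$$\mathcal C=\begin{cases}\mathsf{AC}^0&\text{for }\mathrm{LR},\ \mathrm{Acc},\text{ and }\mathrm{Sh}_\beta\text{ with }-2<\beta\le-1,\\ \mathsf{TC}^0&\text{for }\mathrm{Sh}_\beta\text{ with }\beta>-1,\\ \mathsf{NC}^1&\text{for }\mathrm{Br}_\beta\text{ with }\beta>-2.\end{cases}$$

For $\beta\le-1$ and $T\geq\log n$, the shuffled class therefore equals $\mathsf{BPCoT}[T(n),\mathsf{poly}(n)]$, and every lower bound for the latter transfers. Anonymous (2026, Corollaries 4.3 and 4.4) prove that PARITY on $n$ bits and REACHABILITY on $n$ vertices need $n/\mathrm{polylog}(n)$ steps in that class. Since PARITY is in $\mathsf{TC}^0$, we obtain a sharp threshold.

**Corollary 5.1.** *Under $\mathrm{Sh}_\beta$, PARITY needs $n/\mathrm{polylog}(n)$ steps if $\beta\le-1$, and one step suffices if $\beta>-1$.*

The other two cases also place limits on what can be proved. We use that the word problem of $S_5$ is in $\mathsf{NC}^1$, by (C4), and that REACHABILITY is in $\mathsf{NL}$.

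**Corollary 5.2.** *Under every $\mathrm{Br}_\beta$, one step solves the word problem of $S_5$. Proving that one step does not solve REACHABILITY would show $\mathsf{NL}\not\subseteq\mathsf{NC}^1$ for $\mathrm{Br}_\beta$, and $\mathsf{NL}\not\subseteq\mathsf{TC}^0$ for $\mathrm{Sh}_\beta$ with $\beta>-1$.*

## 6 CONCLUSIONS

Token sampling leaves the $\mathsf{AC}^0$ bound on short CoT intact, but random summation can break it. The outcome depends on both the shape of the tree and the placement of the terms. For example, $\mathrm{Sh}_{-3/2}$ and $\mathrm{Br}_{-3/2}$ have the same distribution of shapes and provably different power.

The model is an idealization. Our constructions use saturating overflow, polynomial width and independent orders for different sums. We do not claim that a particular accelerator follows one of these laws, or that training finds these constructions. It remains open what happens with logarithmic embedding dimension or with correlated orders, and whether some natural law gives a class strictly between $\mathsf{AC}^0$ and $\mathsf{TC}^0$.

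**AI disclosure** This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## A PROOFS FOR SECTIONS 2 AND 3

### A.1 Proof of Lemma 2.1

The left subtree of the root has a given label set of size $i$ with probability $q_N(i)/\binom Ni$. This is proportional to
$$\int_0^1u^{i+\beta}(1-u)^{N-i+\beta}\,du.$$
Fix $J\subset K$ with $0<|J|<|K|$, and sum over the label sets that meet $K$ in $J$. Each label outside $K$ contributes a factor $u+(1-u)=1$, which leaves $\int_0^1u^{|J|+\beta}(1-u)^{|K|-|J|+\beta}du$. So, given that the root cut divides $K$, it does so with the required law. Otherwise all of $K$ lies in one subtree. Induction on $N$ completes both cases. □

### A.2 Proof of Lemma 3.1

Take $W_2=I$ and $b_2=0$. A feed-forward layer can then write
$$\mathrm{relu}\big(\tau(a_1h_1,\dots,a_dh_d)\oplus b\big)$$
into any coordinates that are still zero, with separate weights and an independent order for each. Zero rows leave all other coordinates unchanged.

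Give weight $-1$ to some coordinates with values in $\{0\}\cup[1,B]$, give weight $0$ to the rest, and set $b=1$. If all selected coordinates vanish, the result is $1$. Otherwise (F1) makes the sum at most $-1$ in every order, and the result is $0$. This is an unbounded fan-in NOR gate, and such gates generate $\mathsf{AC}^0$. Two NOR gates also convert a value in $\{0,B\}$ into a bit. □

### A.3 Proof of Proposition 3.1

**From transformers to circuits** Replace every sum in a run by an independently sampled circuit. There are polynomially many sums, and the terms of each depend only on earlier random choices. For large $c$, the law of the run therefore changes by at most $1/100$. Every other arithmetic operation is a constant-size table. So is token selection, once a uniform real has been fixed for that step.

We obtain a distribution on deterministic $O(T)$-step $\mathcal C$ procedures that is correct on each input with probability above $0.65$. Constantly many repetitions raise this to $0.9$. Following Newman (1991), a Chernoff bound and a union bound over inputs give a list of $2^\ell=O(n)$ procedures, at least $80\%$ of which are correct on each input. Use $\ell=O(\log n)$ fair bits to select one of them. Hence $\mathsf{BPCoT}_\pi[T]\subseteq\mathsf{Step}_{\mathcal C}[T]$ for $T\ge\log n$.

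When $T=\log n$, there are polynomially many strings of coins and symbols. Checking them in parallel and applying (C1) gives $\mathsf{Step}_{\mathcal C}[\log n]\subseteq\mathcal C$, as in Anonymous (2026, Theorem 4.2).

**From circuits to transformers** First amplify the procedure to success probability $0.9$. Use one-hot token embeddings and one-hot position encodings in disjoint coordinates. By Lemma 3.1, each position can compute the indicator of its own pair (token, position).

Apply one attention layer with zero queries and keys, whose values copy these indicators into fresh coordinates. All other attention layers have zero values. In every order the softmax denominator lies in $[1,B]$, so the attention weights are positive. Each fresh coordinate receives at most one nonzero term. At the last position, coordinate $(\sigma,j)$ is therefore positive if position $j$ holds $\sigma$, and zero otherwise. Then $D$ doubling layers and two NOR gates turn these values into bits.

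Since $\pi$ evaluates $\mathcal C$, further layers compute from these bits the set of permitted next tokens, with error $n^{-c}$. This set is $\{0,1\}$ at a coin step and a singleton otherwise. Give logit $0$ to permitted tokens and $-B$ to the others. In every order, the output is exactly uniform on the permitted set.

A union bound over steps gives $\mathsf{Step}_{\mathcal C}[T]\subseteq\mathsf{BPCoT}_\pi[T]$. With one step and no coins, the same construction gives $\mathcal C\subseteq\mathsf{BPCoT}_\pi[1]$. These inclusions imply (1). □

## B SAMPLING SHUFFLED SUMS IN AC⁰

We prove Theorem 4.1. Fix $-2<\beta\le-1$. Draw $\tau$ from $\mathrm{Sh}_\beta$ and, independently, a uniformly random priority ranking of its leaves. Both will be hardwired into the circuit. The circuit outputs $0$ on $x=0$, so assume $x\ne0$.

### B.1 Certificates

Let $R$ be the tree spanned by the nonzero terms, with unary nodes contracted. Write $\mathrm{val}(v)$ for the partial sum at a node $v$. The **main** child of an internal node is the one containing its highest-priority leaf in $R$. The other is the **side** child.

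An internal node $v$ has an ordered list of **arguments**. If its main child is a leaf, they are the side child and that leaf. Otherwise they are the side child $v^1$, the side child $v^2$ of the main child, and the main child $v^3$ of the main child. In the latter case,
$$\mathrm{val}(v)=\mathrm{val}(v^1)\oplus\big(\mathrm{val}(v^2)\oplus\mathrm{val}(v^3)\big).$$

Call $v$ **saturated** if it has three arguments and $\mathrm{val}(v^1)=\mathrm{val}(v^2)\in\{-B,B\}$. By (F3), we then have $\mathrm{val}(v)=\mathrm{val}(v^1)$.

The **certificate** of $v$ is the tree formed by $v$ and the certificates of its arguments, omitting $v^3$ when $v$ is saturated. Let $\mathrm{cost}(v)$ be its number of nodes.

### B.2 Certificates are small

First consider a $\beta$-splitting tree with $k$ leaves, random priorities, and i.i.d. leaf values from an arbitrary law on $\mathbb F\setminus\{0\}$. We call this a **fresh tree**. The constants in this subsection depend only on $\beta$ and $\mathbb F$, and not on the leaf law.

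The side child of the root has $i$ leaves with probability
$$r_k(i)=2(1-i/k)\,q_k(i).$$
Given $i$, the two subtrees are independent fresh trees. Indeed, the relative priorities within each are independent of which one holds the maximum. From the definition of $w_i$ we get two regimes.

- If $\beta<-1$, the denominator of $q_k$ is $\Theta(k^\beta)$. Hence $r_k(i)=\Theta(i^\beta)$ for $i\le k/2$, and $\sum_{i>k/2}r_k(i)=O(k^{\beta+1})$.
- If $\beta=-1$, then $w_i=1/i$ and $r_k(i)=1/(iH_{k-1})$, where $H_j$ is the $j$-th harmonic number.

**Lemma B.1.** *There are $\rho>0$ and $k_0$ such that the root of a fresh tree with $k\ge k_0$ leaves is saturated with probability at least $\rho$.*

*Proof.* Suppose $\beta<-1$. One sign, say positive, has probability at least $1/2$ at each leaf. With probability bounded below, $v^1$ and $v^2$ are both complete binary trees of depth $D$ with positive leaves. Both then have value $B$, by (F1) and (F2).

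Now let $\beta=-1$. Put $t=|\mathbb F|$, let $\mu_i$ be the law of the value of a fresh tree with $i$ leaves, and define
$$\nu_k=\frac1{H_k}\sum_{i\le k/(2t)}\frac{\mu_i}{i}.$$
The measure $\nu_k$ is dominated by the law of the value of the root's side child, and its total mass tends to $1$.

Descend from the root through main children for at most $t$ steps. While all side subtrees seen have at most $k/(2t)$ leaves, the current node has at least $k/2$ leaves. The next side subtree then has each size $i\le k/(2t)$ with probability at least $1/(iH_k)$. So, for $k\ge4t$, $j\le t$ and $y\in\mathbb F$,
$$\Pr[\text{the first }j\text{ side subtrees all have value }y]\ge\nu_k(y)^j.\tag{2}$$

Suppose the first $t$ side values equal $y>0$. The map $z\mapsto y\oplus z$ never decreases its argument, so after $t$ applications the root value $z$ is a fixed point of it. There is no fixed point in $[-y,0)$, where $y\oplus z\ge0$. There is none in $[0,y)$, where $y\oplus z\ge y$. By (F2), $y$ itself is fixed only if $y=B$. Hence $|z|>y$ or $|z|=B$. Negative $y$ is symmetric.

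For positive $\theta\in\mathbb F$, let $\theta'$ be the next element of $\mathbb F$, or $B$ if $\theta=B$. Applying (2) to the heaviest $y$ with $|y|\ge\theta$ gives
$$\mu_k(|z|\ge\theta')\ge\big(\nu_k(|y|\ge\theta)/t\big)^t.\tag{3}$$

*The value is often nonzero.* Let $p_k=\mu_k(z\ne0)$. Choose $k_1\ge4t$ such that $\nu_k$ has mass at least $15/16$ for all $k\ge k_1$. We show by induction that
$$p_k\ge m:=\min\{1/4,\ 2^{-k_1},\ (16t)^{-t}\}.$$
For $k<k_1$, all leaves share a sign with probability at least $2^{-k}$, which suffices. For $k\ge k_1$, let $i\sim r_k$ and distinguish two cases.

If $\Pr[p_i>1/2]\ge1/4$, then $\nu_k(y\neq0)\ge1/8-1/16$, and (3) gives $p_k\ge m$.

Otherwise $p_i\le1/2$ with probability at least $3/4$. For such $i$, exactly one child of the root is nonzero with probability
$$p_i+p_{k-i}(1-2p_i)\ \ge\ m+p_i(1-2m)\ \ge\ \tfrac32m.$$
Thus $p_k\ge\frac98m$, which completes the induction.

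*The value is often $\pm B$.* Suppose $\mu_k(|z|\ge\theta)$ is bounded below by a positive constant for all large $k$. Then so is $\nu_k(|y|\ge\theta)$, because any finite set of sizes has vanishing weight in $\nu_k$. By (3), so is $\mu_k(|z|\ge\theta')$.

Start from the least positive $\theta$ and repeat this at most $t$ times. It follows that $\nu_k(\{-B,B\})$ is bounded below for large $k$. Now apply (2) with $j=2$ to the heavier of $B$ and $-B$. □

**Lemma B.2.** *There are constants $A,a$ such that the expected cost of a fresh tree with $k$ leaves is at most $G(k)=A(\ln2k)^a$.*

*Proof.* We first choose $a$, and enlarge $k_0$ if necessary, so that
$$\mathbb E_{i\sim r_j}\,G(i)\le\tfrac\rho3\,G(k)\qquad\text{whenever }k\ge k_0\text{ and }2\le j\le k.\tag{4}$$
This condition does not depend on $A$. If $\beta<-1$, then $\mathbb E\ln2i$ is bounded uniformly in $j$, so $a=1$ works. If $\beta=-1$, then $\ln2j\le2H_{j-1}$, and
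$$\mathbb E\,G(i)\le\frac{2A}{H_{j-1}}\int_1^j(\ln2u)^a\,\frac{du}u\le\frac{4G(j)}{a+1}.$$
So a large $a$ works.

Choose $A$ with $G(1)\ge\max(2k_0,3/\rho)$. The claim holds for $k<k_0$, since the cost is at most $2k$. For $k\ge k_0$ we use induction. Given the sizes of the root's arguments, the last argument is independent of whether the root is saturated, and it contributes only if the root is not. By Lemma B.1 and (4), the expected cost is at most
$$1+\tfrac{2\rho}3G(k)+(1-\rho)G(k)\le G(k).\qquad\square$$

**Lemma B.3.** *For every nonzero $x\in\mathbb F^N$ with $N\le\mathsf{poly}(n)$, the root of $R$ has cost at most $\log^{a+5}n$, except with probability $n^{-\omega(1)}$.*

*Proof.* We first treat a fresh tree with $k\le N$ leaves. Put $h=\lceil\log^2n\rceil$.

Fix the shape and a leaf $u$. List the leaves starting from $u$, moving outward through the subtrees of its ancestors. Each edge into a side child on the path to $u$ produces a new record priority in this list. The number $J$ of records in a random permutation satisfies $\mathbb E\,2^J=\prod_{j\le k}(1+1/j)=k+1$. Hence, except with probability $k(k+1)2^{-h}$, every path has at most $h$ side edges.

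Explore the certificate depth first, taking arguments in order. On visiting an internal node, reveal only its arguments and their sizes. On visiting a leaf, reveal its value. At any time, the unvisited part of the certificate lies within the certificates of the unvisited arguments of nodes on the current path. Conditionally on the history, those arguments are roots of fresh trees.

A proper ancestor on the current path has unvisited arguments only if the path enters one of its non-final arguments, and this uses a side edge. So if the path has at most $h$ side edges, there are at most $2h+3$ unvisited arguments. By Lemma B.2, the expected number of remaining visits is then at most $M=\lceil(2h+3)G(k)\rceil$. By Markov's inequality, the next $2M$ visits finish the exploration with conditional probability at least $1/2$. Repeating this $h$ times gives
$$\Pr[\mathrm{cost}>2Mh]\le\big(1+k(k+1)\big)2^{-h}.$$
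Here $2Mh=O(\log^{a+4}n)$.

Now let $x$ have $k$ nonzero terms, and use their empirical distribution as the leaf law. By Lemma 2.1, $R$ is distributed as a fresh tree conditioned on having the same histogram as these terms. That histogram is a most likely one under its own empirical law, so it has probability at least $(k+1)^{-|\mathbb F|}$. Conditioning therefore multiplies the failure probability by at most a polynomial. □

### B.3 Finding a small certificate in constant depth

**Lemma B.4.** *Let $S=\lceil\log n\rceil^b$ for a constant integer $b$. For every $\tau$ with $\mathsf{poly}(n)$ leaves and every priority ranking, some $\mathsf{AC}^0$ circuit outputs $\tau(x)$ whenever the root of $R$ has cost at most $S$. The size and depth bounds do not depend on $\tau$ or the ranking.*

*Proof.* The nodes of $R$ are the nonzero leaves of $\tau$ and the nodes with nonzero leaves below both children. Membership in $R$, being its root, and the relations "main child", "side child" and "$j$-th argument" are first-order definable from $x$ and the hardwired ancestor and priority relations. They are therefore in $\mathsf{AC}^0$.

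Let $L=\lceil\sqrt{\log n}\rceil$. The circuit works in rounds, in which it **marks** nodes with their correct values. After round $j$, every node of cost at most $\min(L^j,S)$ will be marked. Round $0$ marks the leaves, and $2b$ further rounds suffice. We describe round $j+1$, which treats all unmarked nodes $v$ in parallel.

*There are few candidates.* Let $U_v$ be the tree of nodes reached from $v$ by repeatedly passing to an unmarked argument. The **address** of a node in $U_v$ records, for each such step, the rank of the chosen argument among the *unmarked* arguments. Let $V$ be the intersection of $U_v$ with the certificate of $v$. It is a subtree rooted at $v$.

Suppose $\mathrm{cost}(v)\le\min(L^{j+1},S)$. The leaves of $V$ have disjoint certificates inside that of $v$. Each is unmarked, so it has cost greater than $L^j$. Thus $V$ has at most $S$ nodes and at most $L$ leaves.

A certificate only ever omits a last argument. So the set of addresses of $V$ is closed under taking prefixes and under lowering the last entry, and it is determined by the shape of $V$ as an ordered tree. That shape is specified by giving, for each leaf in order, its depth and the depth at which it branches from the previous leaf. There are therefore at most $(S+1)^{2L}=n^{o(1)}$ candidate address sets. The circuit tries them all in parallel.

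*Each candidate can be tested.* For each node $u$ at most $2S$ edges below $v$ in $R$, use (C2) to list the path from $v$ to $u$ in order. For every node on the path, record whether it is a main or a side child, and which of its arguments exist and are marked. From these $O(S)$ bits, a logspace computation decides whether $u\in U_v$ and finds its address. By (C3), this is in $\mathsf{AC}^0$.

We can thus retrieve, for each address in the candidate, the data of the node with that address, including the values of its marked arguments. Discard the candidate if some address does not occur. Treat unmarked arguments outside the candidate as unknown. Evaluate from the bottom up, giving a node a value if all its arguments have values, or if its first two show that it is saturated.

This evaluates an expression of size $O(S)$ over a fixed finite set. It can be done in logspace by visiting the largest subtree first, and so in $\mathsf{AC}^0$ by (C3).

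Any value obtained for $v$ is correct, and the candidate corresponding to $V$ obtains one. Mark $v$ if some candidate succeeds. □

By Lemmas B.3 and B.4, for every $x$ the sampled circuit outputs $\tau(x)$ except with probability $n^{-\omega(1)}$. This proves Theorem 4.1. □

## C MAJORITY FROM SHUFFLED SUMS

We prove Theorem 4.2. Fix $\beta>-1$.

**Lemma C.1.** *Let the terms be i.i.d. in $\{-B,B\}$ with mean at least $B/m$. There is $N=\mathsf{poly}(m)$, depending only on $m$ and $\beta$, such that the $\mathrm{Sh}_\beta$ sum of $N$ terms has mean at least $B/8$.*

*Proof.* We work in units of $B$. Let $\delta_N$ be the mean of the sum of $N$ terms, and let $z_N$ be the probability that it is zero. On $\{-1,0,1\}$ we have
$$X\oplus Y=X(1-Y^2/2)+Y(1-X^2/2).$$
Suppose $X$ and $Y$ are independent, with means $\delta,\delta'$ and zero probabilities $z,z'$. Then $X\oplus Y$ has mean $\Delta$ and zero probability $Z$ given by
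$$\Delta=\frac{\delta(1+z')+\delta'(1+z)}2,\qquad Z=zz'+\frac{(1-z)(1-z')}2-\frac{\delta\delta'}2.\tag{5}$$

For $z,z'\in[0,\frac12]$, the first two terms of $Z$ add up to a number in $[\frac14,\frac12]$, as one checks at the four corners. For $\delta,\delta'\ge0$, we have $\delta\delta'\le(\delta+\delta')/2\le\Delta$. Averaging over the root cut, induction gives
$$\delta_N\ge\delta_1,\qquad z_N\le\tfrac12,\qquad z_N\ge\tfrac14-\tfrac12\delta_N\ \text{ for }N\ge2.\tag{6}$$

Consider a cut whose parts both have at least two terms and mean at least $\lambda$, where $0\le\lambda\le1/8$. If both means are at most $1/4$, then $z,z'\ge1/8$ by (6), and (5) gives $\Delta\ge\frac98\lambda$. Otherwise $\Delta\ge(\frac14+\lambda)/2\ge\frac98\lambda$.

Since $\beta>-1$, the denominator of $q_N$ is $\Theta(N^{2\beta+1})$. The smaller part of a cut thus has fewer than $\gamma N$ terms with probability $O(\gamma^{\beta+1})$, uniformly in $N$. Fix $\gamma\in(0,\frac12)$ that makes this at most $1/18$, and put $\lambda_j=\inf\{\delta_N:N\ge2\gamma^{-j}\}$. Then $\lambda_0\ge1/m$, and
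$$\lambda_{j+1}\ge\tfrac{17}{18}\cdot\tfrac98\min(\lambda_j,\tfrac18)=\tfrac{17}{16}\min(\lambda_j,\tfrac18).$$
Hence $\lambda_j\ge1/8$ for some $j=O(\log m)$. □

We now compute the majority of $y\in\{0,1\}^m$. We may assume that $m$ is odd, by adding a constant input.

Define a **row** by choosing $N$ independent uniform indices $i_1,\dots,i_N\in[m]$. For each $j$, prepare two coordinates holding $y_{i_j}$ and $\neg y_{i_j}$, and give them weights $B$ and $-B$. The nonzero terms of the row are the numbers $B(2y_{i_j}-1)$. By Lemma 2.1, the zero terms are irrelevant. By Lemma C.1, the row's sum $X$ has mean at least $B/8$ if the majority is $1$, and at most $-B/8$ otherwise.

Using Appendix A.2, we can extract the bit $[X>0]$ from a row. With negated weights and one more NOR gate, we can extract $[X\ge0]$ instead. Take $M$ independent rows of each kind. The expected fraction of ones among the $2M$ bits is
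$$\tfrac12\big(\Pr[X>0]+\Pr[X\ge0]\big)=\tfrac12+\frac{\mathbb EX}{2B},$$
which is at least $9/16$ or at most $7/16$. By Hoeffding's inequality, (C1) with $\varepsilon=1/32$ recovers the majority with error $e^{-\Omega(M)}$, over both the indices and the orders.

Sum this error over all $y$ and average over the indices. Some fixed choice of indices then has error at most $2^me^{-\Omega(M)}$ on every $y$, over the orders alone. Take $M$ to be a large enough polynomial, and replace every majority gate of a $\mathsf{TC}^0$ circuit in this way. A union bound over the gates proves Theorem 4.2. □

## D FORMULAS FROM RANDOM BRACKETINGS

We prove Theorem 4.3. Fix $\beta>-2$. For strings $X,Y$ of length $\ell$ over $\mathbb F$ and an integer $\Lambda\ge2$, put $g=\Lambda\ell$ and
$$\mathrm{Join}(X,Y)=0^gX\,0^gY\,0^g.$$
Surround this string with any numbers of zeros, and run the cutting process. Follow the block that contains both $X$ and $Y$. The join **succeeds** if a cut separates $X$ from $Y$ before any cut falls inside either of them.

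**Lemma D.1.** *There is $\theta=\theta(\beta)>0$ such that every join succeeds with probability at least $1-2\Lambda^{-\theta}$.*

*Proof.* Stop the process at the first cut inside $X$, inside $Y$, or between them. Let $N$ be the length of the current block, and let $A$ be the position in it of the last symbol of $X$. Initially $A\ge g$, and $N-A\ge g$ holds until we stop.

A cut at $i<A$ replaces $A$ by $A-i$, and it falls inside $X$ exactly when $A-i<\ell$. A cut at $i\in[A,A+g]$ is a success. Cuts further right leave $A$ unchanged.

Put $m=\min(A,g)$ and $\Phi=(g/m)^\theta$, and set $\Phi=0$ upon success. In one step, the expected change of $\Phi$, divided by $\Phi$, is at most
$$\sum_{j=1}^{m-1}q_N(A-j)\big((m/j)^\theta-1\big)-\sum_{i=A}^{A+\lfloor m/2\rfloor}q_N(i).\tag{7}$$

For every cut appearing in (7), the length of the right part is within a factor $2$ of $N-A$. In the second sum, the length of the left part is also within a factor $2$ of $A$. Since $w_i=\Theta(i^\beta)$, the second sum is $\Omega(m\,q_N(A))$.

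For the first sum, write $u=j/m$ and $\beta_0=\min(\beta,0)$. Then $q_N(A-j)=O\big(q_N(A)(1-u)^{\beta_0}\big)$. For $\theta\le\frac12$, convexity in $\theta$ gives
$$u^{-\theta}-1\le2\theta(u^{-1/2}-1)\le2\theta(1-u)u^{-1/2}.$$
As $1+\beta_0>-1$, we have $\sum_j(1-u)^{1+\beta_0}u^{-1/2}=O(m)$. The first sum is therefore $O(\theta m\,q_N(A))$.

All these constants depend only on $\beta$. For small $\theta$, (7) is thus nonpositive, and $\Phi$ is a nonnegative supermartingale starting at $1$. It exceeds $\Lambda^\theta$ if $X$ is cut, so this happens with probability at most $\Lambda^{-\theta}$. The case of $Y$ is symmetric. □

**A gate that tolerates one error** Represent false and true by $0$ and $B$. On these values,
$$a\vee b=a\oplus b,\qquad a\wedge b=\big((a\oplus(-B))\oplus(b\oplus(-B))\big)\oplus B.$$
On $\{-B,0,B\}$, the expression $a^+=(a\oplus(-B))\oplus B$ equals $\max(a,0)$. Put
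$$V(a_1,\dots,a_4)=(a_1^+\vee a_2^+)\wedge(a_3^+\vee a_4^+).$$
If three arguments have the same Boolean value and the fourth is in $\{-B,0,B\}$, then $V$ returns that Boolean value.

For $\circ\in\{\wedge,\vee\}$, the expression $E_\circ=V(a_1,\dots,a_4)\circ V(b_1,\dots,b_4)$ uses only $\oplus$, constants, and each variable once. By adding zeros, we make both expressions complete binary trees of the same constant depth $\kappa$. Fix $\Lambda$ with $2^{\kappa+1}\Lambda^{-\theta}\le1/112$.

**Encoding a formula** Consider strings whose entries are $0$, $\pm B$, or $B$ times a literal of $y$. Such a string **encodes** $f$ if, for every $y$ and any numbers of surrounding zeros, its $\mathrm{Br}_\beta$ sum equals $Bf(y)$ with probability at least $55/56$. A single entry encodes a literal.

Suppose strings $X$ and $Y$ of length $\ell$ encode $f$ and $f'$. In $E_\circ$, replace each $a_i$ by $X$ and each $b_i$ by $Y$. Pad each constant with zeros to length $\ell$, and replace each $\oplus$ by $\mathrm{Join}$. The new string has length $(3\Lambda+2)^\kappa\ell$.

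Apply Lemma D.1 from the outermost join inward. All these joins succeed except with probability $1/112$. Condition on the cuts that make them succeed. The eight copies of $X$ and $Y$ now lie in separate blocks, surrounded by zeros, and these blocks are bracketed independently. The total sum is $E_\circ$ applied to the eight block sums, so it is correct unless two of them are wrong. The error is at most
$$\frac1{112}+\binom82\frac1{56^2}=\frac1{56}.$$
Hence the new string encodes $f\circ f'$.

Each output of an $\mathsf{NC}^1$ circuit has a complete AND/OR formula of depth $O(\log n)$ with literals at the leaves. By induction, it has an encoding of polynomial length. Use Lemma 3.1 to place the required literals and constants in consecutive coordinates. One row of $W_1$, with weights in $\{-B,0,B\}$, then sums this encoding surrounded by zeros. Taking $O(\log n)$ copies of the row and applying (C1) reduces the error to any inverse polynomial. A union bound over the outputs proves Theorem 4.3. □
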